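\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\Ub}{\bar{\mathbf{U}}}
\newcommand{\Nb}{\bar{\mathbf{N}}}
\newcommand{\bb}{\bar{\mathbf{b}}}
\newcommand{\ph}{\hat{\mathbf{p}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
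\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\zK}{\zeta_{\rm K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Optimal Learning Curve of Limited-Memory Adaptive Filters for Every Input Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best mean-square performance that a long adaptive filter can achieve when its memory is too small to hold the input covariance matrix. The regressors are independent, colored, circular Gaussian vectors of length $M$. Their covariance has unknown eigenvectors and an arbitrary limiting spectrum of finite spread. The filter may perform any computation, but keeps at most $M^2/\mathrm{polylog}(M)$ bits between samples. As $M\to\infty$, the optimal learning curve is given exactly by the limit of a matrix recursion that involves only the spectrum and the noise variance. A fixed number of coupled normalized least mean squares (NLMS) recursions, using $O(M\log M)$ bits, attains this curve to any prescribed accuracy. Thus neither nonlinear processing nor any further memory in this range helps. A single NLMS filter with a continuous step-size profile can attain the optimal mean-square deviation if and only if the input is white.
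\end{abstract}

\section{Introduction}
The Least Mean Squares (LMS) algorithm and its normalized version \cite{sayed} adapt $M$ weights with about $M$ words of storage, and both slow down when the input is correlated. Recursive Least Squares (RLS) avoids this slowdown, but stores an $M\times M$ matrix. Many designs lie in between: variable step-sizes, data and error nonlinearities, momentum, affine projections, low-rank preconditioners, and combinations of filters. The analysis of any one design leaves a basic question open. For a given input spectrum, how well can a filter possibly do without the storage of RLS?

Al-Naffouri, Moinuddin, and Ali \cite{AMA} expressed the learning curve of the NLMS algorithm, for independent colored Gaussian regressors, through three families of input moments. Optimization has mostly been carried out within a chosen family, such as data nonlinearities \cite{Douglas}. Jain et al.\ \cite{Jain} showed that momentum improves the dependence on the eigenvalue spread, and \cite{Precond} bounds the memory required by a class of preconditioned methods. Lower bounds for arbitrary algorithms with subquadratic memory began with Raz's work on parities \cite{Raz}. For regression, Sharan, Sidford, and Valiant \cite{SSV} proved such a bound for white inputs and asked about ill-conditioned ones. Their white-input bound was recently improved to the optimal order in the accuracy \cite{OAI}; see also \cite{DKS} for finite linear systems. These bounds give orders of magnitude. Exact optimality results are available for first-order methods with i.i.d.\ data matrices \cite{CMW}, and adaptive matrix-vector queries can be reduced to Krylov methods \cite{Chewi}. In both cases, however, access to the data through matrix-vector products is an assumption.

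Here we keep the data model of \cite{AMA}, with a time-invariant system, and restrict nothing but the number of stored bits. We obtain the exact optimal long-filter learning curve for each spectrum, each positive noise variance, and each time. We also show that a bank of coupled NLMS recursions attains it. We are not aware of an earlier exact result of this kind for any colored input. The main step shows that, however a limited-memory filter processes a block of samples, it gains no more than it would by multiplying vectors by the sample covariance of that block.

Section~\ref{perf} analyzes the bank and states the results. Section~\ref{method} reduces the main theorem to two propositions, which are proved in Sections~\ref{lift} and~\ref{degree}. Section~\ref{nlms} treats the single NLMS filter, and Section~\ref{con} concludes.

\section{Performance Analysis of Limited-Memory Filters}\label{perf}

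\subsection{System Model}
The filter observes independent row regressors $\bu_i\sim\CN(\mb 0,\bR)$ and responses
\begin{equation}
d_i=\bu_i\bw^o+v_i,\qquad v_i\sim\CN(0,\sigma^2),\qquad i\ge1,
\end{equation}
where the noise is i.i.d.\ and $\sigma>0$ is fixed. The eigenvalues $\lambda_1,\dots,\lambda_M$ of $\bR$ are deterministic and lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Their empirical distribution converges to a law $\nu$, scaled so that $\int\lambda\,d\nu=1$. We call the input white if $\nu$ is a point mass. The eigenvector matrix of $\bR$ is Haar distributed, and $\bw^o$ is uniform on the unit sphere. The system, the input, and the noise are independent.

A \emph{filter with $S$ bits} has a state $Z_i$ with at most $2^S$ values. The state $Z_i$ is an arbitrary measurable function of $(Z_{i-1},\bu_i,d_i)$, and the estimate $\bw_n$ is an arbitrary function of $Z_n$. These functions may depend on $i$, $n$, $M$, $\sigma$, the eigenvalues, and independent random bits. We take $n=\lfloor tM\rfloor$ with $t>0$ fixed, and measure the error by
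\[
\|\bw^o-\bw_n\|^2_{\phi(\bR)}=(\bw^o-\bw_n)^*\phi(\bR)(\bw^o-\bw_n),
\]
where $\phi$ is continuous and positive on $[\lambda_-,\lambda_+]$. The mean of this error is the mean-square deviation (MSD) for $\phi=1$, and the excess mean-square error for $\phi(\lambda)=\lambda$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\bPi_E$ is the orthogonal projector onto $E$. Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $\lambda_\pm,\sigma,\phi,t$.

\subsection{Mean Square Performance of an NLMS Bank}\label{bank}
An \emph{NLMS bank} stores an $M\times k$ matrix, starts from $\mb W_0=\mb 0$, and runs
\begin{equation}\label{eqbank}
\mb W_i=\mb W_{i-1}+\frac{\bu_i^*}{\|\bu_i\|^2}\,[\,d_i,\ \bu_i\mb W_{i-1}\,]\,\bB(i/M),\qquad \bw_n=\mb W_n\mb c .
\end{equation}
The number $k$, the vector $\mb c$, and the bounded, piecewise continuous $(k+1)\times k$ gain $\bB(\cdot)$ do not depend on $M$. The NLMS algorithm is the case $k=1$, $\bB=[\mu,-\mu]^T$, $\mb c=1$. Combinations of filters with coefficient feedback \cite{Chamon} are a related construction.

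Work in the eigenbasis of $\bR$. Let $\mb y_j$ be row $j$ of $[\bw^o,\mb W_i]$, let $\bP_j=M\,E[\mb y_j^*\mb y_j]$, and put $\hat\bB=[\mb 0,\bB]$. By circular symmetry, one iteration adds to $\bP_j$ the matrix
\begin{equation}\label{exact}
a_j(\bP_j\hat\bB+\hat\bB^*\bP_j)+\hat\bB^*\Big(\sum_l b_{jl}\bP_l+M\sigma^2c_j\,\mb e_1\mb e_1^T\Big)\hat\bB,
\end{equation}
where
\[
a_j=E\frac{|u(j)|^2}{\|\bu\|^2},\qquad b_{jl}=E\frac{|u(j)|^2|u(l)|^2}{\|\bu\|^4},\qquad c_j=E\frac{|u(j)|^2}{\|\bu\|^4}
\]
are the moments studied in \cite{AMA}. Since $M/\|\bu\|^2\to1$ in every $L^p$, the quantities $Ma_j$, $M^2b_{jl}$, and $M^2c_j$ are uniformly within $o(1)$ of $\lambda_j$, $(1+\delta_{jl})\lambda_j\lambda_l$, and $\lambda_j$. Hence (\ref{exact}) is a convergent Euler scheme for the linear system
\begin{equation}\label{ode}
\dot\bP_\lambda=\lambda\big(\bP_\lambda\hat\bB+\hat\bB^*\bP_\lambda+\hat\bB^*\mb Q\hat\bB\big),\qquad
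\mb Q=\int\lambda\bP_\lambda\,d\nu+\sigma^2\mb e_1\mb e_1^T,
\end{equation}
with $\bP_\lambda(0)=\mb e_1\mb e_1^T$. The mean error of the bank tends to $\int\phi\,[1,-\mb c^*]\bP_\lambda(t)[1,-\mb c^*]^*d\nu$.

Finite precision does not increase this limit. Round each entry at random, without bias, to a grid of mesh $M^{-2}$. This adds $O(M^{-3})$ to (\ref{exact}). If an entry ever exceeds $M$ in modulus, output zero. By Markov's inequality this has probability $O(1/M)$. Thus $O(M\log M)$ bits suffice for every bank.

One bank will play a special role. Divide the samples into $T$ blocks of about $\eps M$ samples, and take $k=2^T-1$. During block $s$, freeze the $2^{s-1}-1$ columns already in use. Let $2^{s-1}$ new columns accumulate $\bu_i^*d_i/\|\bu_i\|^2$ and $\bu_i^*\bu_i\bx/\|\bu_i\|^2$, where $\bx$ runs over the frozen columns. Integrating (\ref{ode}) over one block gives
\begin{equation}\label{rec}
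\bP^{(0)}_\lambda=1,\qquad
\bP^{(s+1)}_\lambda=\begin{bmatrix}\bP^{(s)}_\lambda&\eps\lambda\bP^{(s)}_\lambda\\[2pt] \eps\lambda\bP^{(s)}_\lambda&\ \eps^2\lambda^2\bP^{(s)}_\lambda+\eps\lambda\mb Q^{(s)}\end{bmatrix},
\end{equation}
where $\mb Q^{(s)}=\int\lambda\bP^{(s)}_\lambda d\nu+\sigma^2\mb e_1\mb e_1^T$. These matrices are positive definite by induction. The best $\mb c$ therefore gives the error
\begin{equation}\label{zeta}
\zeta(\eps,T)=\frac{1}{\mb e_1^T\big(\int\phi(\lambda)\bP^{(T)}_\lambda d\nu\big)^{-1}\mb e_1}.
\end{equation}

\subsection{The Optimal Learning Curve}
\begin{theorem}\label{main}
For every $\nu$, $\sigma$, $\phi$, and $t$ as above, the following hold.

(a) The limit $\zeta_\star(t)=\lim_{T\to\infty}\zeta(t/T,T)$ exists, and $0\le\zeta(t/T,T)-\zeta_\star(t)\le C/\ln T$ for $T\ge2$.

(b) Every sequence of filters with $S\le M^2/(\ln M)^{64}$ bits satisfies, for every $\alpha>0$,
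\[
\Pr\big\{\|\bw^o-\bw_n\|^2_{\phi(\bR)}\ge\zeta_\star(t)-\alpha\big\}\longrightarrow1\qquad(M\to\infty).
\]

(c) For every $\alpha>0$, some NLMS bank, with $O(M\log M)$ bits and $O(M)$ operations per sample, satisfies $\limsup_M E\|\bw^o-\bw_n\|^2_{\phi(\bR)}\le\zeta_\star(t)+\alpha$.
\end{theorem}

The bank in (c) is the one that leads to (\ref{rec}). Once $T$ is chosen, only its output combination $\mb c$ depends on $\nu$, $\sigma$, and $\phi$. The mean error of (\ref{eqbank}) is the same for every eigenbasis of $\bR$, so $\zeta_\star$ is also the minimax value over eigenbases.

\begin{theorem}\label{single}
Let $\phi=1$ and $t>0$. There is a continuous real profile $\mu(\cdot)$ for which the limiting MSD of the NLMS algorithm with step-sizes $\mu(i/M)$ equals $\zeta_\star(t)$ if and only if the input is white.
\end{theorem}

The exponent $2$ in Theorem~\ref{main}(b) cannot be increased. Proposition~\ref{propB}(a) below gives $\zeta_\star(t)\ge e^{-\lambda_+t}$ for the MSD, however small $\sigma$ is. In contrast, the least-squares MSD is $\sigma^2\Tr(\bR^{-1})/(n-M)$ for $n>M$. Table~\ref{tab} collects the results.

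\begin{table}[h]
\caption{Limiting MSD after $tM$ samples.}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline Filter & Bits & Limiting MSD\\
\hline NLMS, colored input & $O(M\log M)$ & greater than $\zeta_\star(t)$\\
\hline NLMS bank & $O(M\log M)$ & arbitrarily close to $\zeta_\star(t)$\\
\hline Any filter & $M^2/(\ln M)^{64}$ & at least $\zeta_\star(t)$\\
\hline Least squares, $t>1$ & $O(M^2\log M)$ & $\sigma^2\int\lambda^{-1}d\nu/(t-1)$\\
\hline
\end{tabular}
\end{table}

\section{Methodology}\label{method}
We describe the vectors that a filter can form as points of a fixed Hilbert space. Each optimal error then becomes a distance to a subspace.

Fix $\eps$ and $T$, and split the data into blocks $(\mb U_s,\mb d_s)$ of $m=\lceil\eps M\rceil$ samples. Put
\[
\mb N_s=\mb U_s^*\mb U_s/M,\qquad \mb b_s=\mb U_s^*\mb d_s/M .
\]
To include the noise, adjoin to $\C^M$ an orthogonal unit vector $\mb e$ with $\bR\mb e=\mb 0$, and let $\mb g=\bR^{1/2}\bw^o+\sigma\mb e$. Then $\mb N_s=\bR^{1/2}\mb Y_s\bR^{1/2}$ and $\mb b_s=\bR^{1/2}\mb Y_s\mb g$. Here $\mb Y_s=\mb G_s^*\mb G_s$, and the $m\times(M+1)$ matrices $\mb G_s$ have i.i.d.\ $\CN(0,1/M)$ entries, independent of $(\bR,\bw^o)$.

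The limiting objects, written in light type, come from the Fock-space model of a Wishart matrix \cite{NS}. Let $\cH_0=L^2(\nu)\oplus\C e$. Let $R$ multiply by $\lambda$ on $L^2(\nu)$, with $Re=0$. Let $w$ be the constant function $1$, and put $g=R^{1/2}w+\sigma e$. Define
\[
\cH_s=\bigoplus_{j\ge0}L^2(\nu)^{\otimes j}\otimes\cH_{s-1}.
\]
We call summand $j$ \emph{level} $j$, and identify level $0$ with $\cH_{s-1}$. The operator $R$ acts on the leftmost factor, so it is boundedly invertible on $e^\perp$. On $\cH_s$ put $\ell x=1\otimes x$ and
\[
Y_s=(\ell+\sqrt\eps)(\ell+\sqrt\eps)^*,\qquad N_s=R^{1/2}Y_sR^{1/2},\qquad b_s=R^{1/2}Y_sg .
\]

A \emph{word} of stage $0$ is a vector $h(R)w$ with $h$ continuous. A word of stage $s$ is a finite sum of vectors $h_0(R)N_sh_1(R)\cdots N_sh_j(R)x$, where $j\ge0$ and $x$ is either $b_s$ or a word of stage $s-1$. The same expression defines a random vector $\mb p\in\C^M$ for each word $p$. Let $\cL_s\subset e^\perp$ be the closure of the words of stage $s$.

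\begin{lemma}\label{words}
(i) The norm of $\mb p$ has moments of every order bounded uniformly in $M$, and $\mb p^*\mb p'\to\langle p,p'\rangle$ in probability for all words $p,p'$.

(ii) The level-$0$ part $p_0$ of a word $p$ of stage $s$ is a word of stage $s-1$. Let $E$ be a subspace of dimension $o(M)$ that, jointly with $(\bR,\bw^o)$ and the earlier blocks, is independent of $\mb G_s$. Then $\|\bPi_E(\mb p-\mb p_0)\|\to0$ in probability.
\end{lemma}
\begin{proof}
Let $\mb A=h_0(\bR)\mb Y_s\cdots\mb Y_sh_j(\bR)$. By Wick's formula \cite{NS}, $E[\mb A|\bR]$ equals, up to $o(1)$ in norm, a sum over the non-crossing partitions of the $j$ factors $\mb Y_s$. A partition contributes a factor $\eps$ for each class. For each enclosed region it contributes the $\nu$-integral of the product of the $h_i$ in that region. The remaining $h_i(\bR)$ are kept as matrices.

Now expand $Y_s=\eps+\sqrt\eps\,\ell+\sqrt\eps\,\ell^*+\ell\ell^*$ and use $\ell^*h(R)\ell=\int h\,d\nu$. The level-$0$ block of the corresponding operator is the same sum: the four terms mark singletons, the two ends of a class, and its interior elements.

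The norm $\|\mb G_s\|$ has bounded moments. The Gaussian Poincar\'e inequality therefore gives $\mathrm{Var}(\mb y^*\mb A\mb y'\,|\,\bR)=O(1/M)$ for fixed unit vectors $\mb y,\mb y'$. Part (i) follows by induction on $s$. Summing the variance bound over an orthonormal basis of $E$ gives (ii).
\end{proof}

Starting from $\cD_0=\cK_0=\{0\}$, define
\begin{align*}
\cD_s&=\cD_{s-1}+N_s\cD_{s-1}+\C b_s,\\
\cK_s&=\overline{\mathrm{span}}\,\{N_s^jx:\ j\ge0,\ x\in\cK_{s-1}+\C b_s\}.
\end{align*}
The first space allows one multiplication by each $N_s$. The second, a Krylov space, allows arbitrarily many. For $z\in\cH_{s-1}$ we have
\begin{equation}\label{onestep}
R^{1/2}Y_sz=\eps R^{1/2}z+\sqrt\eps\,\sqrt\lambda\otimes z .
\end{equation}
Apply this with $z=g$ and $z\in R^{1/2}\cD_{s-1}$. By induction, the $h(R)$-weighted Gram matrix of $w$ and the generators of $\cD_s$ is $\int h\bP^{(s)}_\lambda d\nu$. Thus $\zeta(\eps,T)$ is the squared distance from $w$ to $\cD_T$ in the norm weighted by $\phi(R)$. Let $\zK(\eps,T)$ be the corresponding squared distance to $\cK_T$.

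\begin{proposition}\label{propA}
Let $0<\eps\le1/2$ and $T\eps\ge t$. The error of every sequence of filters with $S\le M^2/(\ln M)^{64}$ is at least $\zK(\eps,T)-o(1)$ in probability.
\end{proposition}

\begin{proposition}\label{propB}
(a) $\zeta(\eps,T+1)\ge(1-C\eps)\zeta(\eps,T)$, with $C=\lambda_+$ if $\phi=1$.

(b) If $0<\eta\le1/2$ and $T\eps\le2t$, then
\[
\zeta\big(\eps/(1-\eta),T\big)\le\zK(\eps,T)+C\sqrt\eps\,e^{C/\eta}.
\]
\end{proposition}

Part (b) says that, for short blocks, slightly more samples compensate for giving up repeated multiplications.

\begin{proof}[Proof of Theorem~\ref{main}]
For large $T$, put $\eps=(1-\eta)t/T$ and $T'=\lceil T/(1-\eta)\rceil$, so that $t\le T'\eps\le2t$. Proposition~\ref{propB} gives
\[
\zK(\eps,T')\ge\zeta(t/T,T)-C(\eta+1/T)-CT^{-1/2}e^{C/\eta}.
\]
Choose $\eta=4C/\ln T$. By Proposition~\ref{propA}, every admissible filter has error at least $\zeta(t/T,T)-C/\ln T-o(1)$ in probability. This applies to the banks of Section~\ref{bank}. Hence $\inf_{T''}\zeta(t/T'',T'')\ge\zeta(t/T,T)-C/\ln T$, which proves (a). Letting $T\to\infty$ proves (b), and Section~\ref{bank} gives (c).
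\end{proof}

\section{Reduction of an Arbitrary Filter to a Krylov Space}\label{lift}
This section proves Proposition~\ref{propA}. Constants may now depend on $\eps$ and $T$. We condition on the random bits of the filter; all estimates are uniform in them. The filter ignores any samples after time $n$.

\subsection{The Exposed Subspace}
We first reveal side information, after which the posterior is almost invariant under rotations that fix a subspace of dimension $o(M)$. Revealing a few coordinates to regularize a posterior is familiar from lifting theorems in communication complexity \cite{GPW}.

Put $L=\lceil\ln M\rceil$, $\gamma=1/L$, and $\kappa=L^7$. For large $M$ we can generate the data as
\begin{equation}\label{split}
\bu_i=\bar\bu_i+\sqrt\gamma\,\boldsymbol\xi_i,\qquad \bar\bu_i\sim\CN(\mb 0,\bR_\gamma),\qquad d_i=\bar\bu_i\bw_\gamma+\sigma_\gamma\bar v_i .
\end{equation}
Here $\boldsymbol\xi_i$ and $\bar v_i$ are independent standard Gaussians, and
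\[
\bR_\gamma=\bR-\gamma\mb I,\qquad \bw_\gamma=\bR_\gamma^{-1}\bR\bw^o,\qquad \sigma_\gamma^2=\sigma^2-\gamma\,\bw^{o*}\bw_\gamma\ge\sigma^2/2 .
\]
Indeed, $(\bu_i,d_i)$ then has the required covariance. Define $\Ub_s,\Nb_s,\bb_s$ from the rows $\bar\bu_i$ and the same responses. As $\gamma\to0$, evaluating a word on the barred data changes it by $o(1)$ in every $L^p$.

For a positive function $f$ of a complex matrix, define $\nabla\ln f$ by $d\ln f=2\re\langle\nabla\ln f,d\bX\rangle$. The next lemma is proved in Appendix A.

\begin{lemma}\label{message}
Let $\bX$ be a fixed matrix with $M$ columns and at most $m_0$ rows. Let $\bXi_1,\dots,\bXi_r$ be independent standard complex Gaussian matrices of the same size, where $2\le2^r\le M$. Let $Z$ be a function of $\bX+\sum_j\bXi_j$ with at most $2^S$ values, where $S\le m_02^r$.

There is a finite-valued function $\mathsf m$ of $(\bX,\bXi_1,\dots,\bXi_r)$ that determines $Z$ and a subspace $\Omega$ of dimension at most $2^r$, with the following properties. Each likelihood $f(\bX;a)=\Pr\{\mathsf m=a\}$ is either identically zero or smooth and positive in $\bX$. For every $\bX$, the matrix $\bD=\nabla\ln f(\bX;\mathsf m)$ satisfies
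\[
\big(E\|\bPi_{\Omega^\perp}\bD\|^4\big)^{1/2}\le Cr^2m_0\ln M .
\]
\end{lemma}

Split each block into $\kappa^4$ consecutive pieces, indexed by $\tau$, of at most $m_0=\lceil m/\kappa^4\rceil$ rows. Choose $r$ with $m_0/\kappa\le2^r<2m_0/\kappa$. Then $r\le CL$, and $m_02^r\ge\eps^2M^2/L^{63}\ge S$ for large $M$.

Given the previous state and the responses of piece $\tau$, the next state is a function of that piece's regressors. Apply Lemma~\ref{message} to this function, with $\bX=\sqrt{r/\gamma}\,\Ub_\tau$ and with the white part in (\ref{split}) divided into $r$ independent terms. We obtain a message $\mathsf m_\tau$, a subspace $\Omega_\tau$, and a likelihood $f_\tau$. Let $\bD_\tau$ be the gradient of $\ln f_\tau$ with respect to $\Ub_\tau$, and put $\mb H_\tau=\bD_\tau^*\bPi_{\Omega_\tau^\perp}\bD_\tau$. Then $(E\|\mb H_\tau\|^2)^{1/2}\le CL^5m_0$. Within one block, $h=\max_\tau\|\mb H_\tau\|$ therefore satisfies
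\begin{equation}\label{hmax}
Eh\le C\kappa^2L^5m_0\le CL^5M/\kappa^2 .
\end{equation}

We next use uniform sampling, as in \cite{Cohen}. In each block, sample $\kappa^3$ pieces independently and uniformly. Let $\mb H$ be the sum of all $\mb H_\tau$ in the block, and let $\hat{\mb H}$ be $\kappa$ times the sum over the sample. Put $\beta=C\kappa Lh$, and condition on the data. The matrix
\[
(\mb H+\beta\mb I)^{-1/2}(\hat{\mb H}-\mb H)(\mb H+\beta\mb I)^{-1/2}
\]
is a sum of independent centered terms of norm at most $2/(CL)$, with total variance at most $1/(CL)$. (If $h=0$ there is nothing to prove.) By the matrix Bernstein inequality \cite{Tropp}, its norm is at most $1/2$ except with probability $1/M$. On that event, $\mb y^*\mb H\mb y\le\beta\|\mb y\|^2$ for $\mb y\in\ker\hat{\mb H}$. Otherwise we use $\|\mb H\|\le Mh$. With (\ref{hmax}), this gives
\begin{equation}\label{sample}
E\big\|\mb H^{1/2}\bPi_{\ker\hat{\mb H}}\big\|^2\le CL^6M/\kappa=o(M).
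\end{equation}

Let $\cF_s$ consist of the following information from blocks $1,\dots,s$: the responses, the messages, the sampled indices, all matrices $\bPi_{\Omega_\tau}\Ub_\tau$, and the sampled matrices $\Ub_\tau$. The \emph{exposed subspace} $E_s$ is spanned by all the spaces $\Ub_\tau^*\Omega_\tau$, together with the columns of $\Ub_\tau^*$ and $\bD_\tau^*$ for the sampled pieces. Its dimension is $O(M/\kappa)=o(M)$, and $E_0=\{0\}$. Both $E_s$ and the state after block $s$ are determined by $\cF_s$.

A unitary matrix $\mb O$ acts on $\Theta_s=(\bR,\bw^o,\Ub_1,\dots,\Ub_s)$ by
\[
\bR\mapsto\mb O\bR\mb O^*,\qquad \bw^o\mapsto\mb O\bw^o,\qquad \Ub_j\mapsto\Ub_j\mb O^* .
\]
The law of $\Theta_s$ given the responses is invariant under this action. For fixed values of the messages and indices, the revealed matrices are fixed linear combinations of rows. Conditioning on them preserves invariance under the unitaries that fix them. By Bayes' rule, the law of $\Theta_s$ given $\cF_s$ thus has density proportional to $\prod_\tau f_\tau$, relative to a measure invariant under all unitaries fixing $E_s$ pointwise.

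Along a skew-Hermitian generator $\mb A$, the derivative of $\ln\prod_\tau f_\tau$ is $\Tr(\mb A\bDel_s)$, where $\bDel_s=\sum_\tau(\Ub_\tau^*\bD_\tau-\bD_\tau^*\Ub_\tau)$. Now $\bPi_{E_s^\perp}\Ub_\tau^*\bPi_{\Omega_\tau}=\mb 0$, and $E_s^\perp\subset\ker\hat{\mb H}$ for each of the first $s$ blocks. Block $j$ therefore contributes at most $2\|\Ub_j\|\,\|\mb H^{1/2}\bPi_{\ker\hat{\mb H}}\|$ to the compression of $\bDel_s$. By (\ref{sample}) and H\"older's inequality,
\begin{equation}\label{flat}
M^{-1}\big\|\bPi_{E_s^\perp}\bDel_s\bPi_{E_s^\perp}\big\|\longrightarrow0\quad\text{in }L^{3/2}.
\end{equation}

\subsection{Representatives of Limiting Vectors}
Say that a sequence of random vectors $\bx$ \emph{represents} $x\in\cL_s$ if $\|\bx-\mb p\|\to\|x-p\|$ in probability for every word $p$ of stage $s$. By Lemma~\ref{words} and a diagonal argument, each $x$ has a bounded representative. Any two representatives differ by $o(1)$ in probability. We need two further facts.

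\emph{(R1)} If the endpoints of an interval $I$ are not eigenvalues of $N_s$, then $1_I(\Nb_s)\bx$ represents $1_I(N_s)x$. The corresponding statement holds for polynomials, because $\|\Nb_s\|$ is bounded with probability tending to one. Hence the spectral measures of the vectors converge, and $1_I$ can be approximated by polynomials.

\emph{(R2)} Let $\bx$ be a bounded representative. For every $\alpha>0$ there is $\beta>0$ with the following property. If $\bB$ is a function of $(\bR,\Ub_1,\dots,\Ub_s)$ with $\|\bB\|\le1$ and $E\|\bB\|_F^2\le\beta M$, then $\limsup_M\|\bB\bx\|_{L^2}\le\alpha$.

To prove (R2), approximate $x$ within $\alpha/2$ by a word $p$, evaluated on the barred data. By (\ref{split}), this word is a matrix applied to the stacked vector $(\bw^o,\sigma_\gamma\bar{\mb v}/\sqrt M)$. The matrix depends only on $(\bR,\Ub_1,\dots,\Ub_s)$, and its norm has bounded moments. Given these variables, the stacked vector has second-moment matrix at most $(C/M)\mb I$. Hence $E\|\bB\mb p\|^2\le C_p\sqrt\beta$, which suffices.

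\subsection{The Induction over Blocks}
Let $\cG_s$ consist of $\cF_{s-1}$ and everything in block $s$: $\Ub_s$, $\mb d_s$, the matrices $\bXi_j$, and the sampled indices. Then $\cG_s$ determines $\cF_s$.

\begin{lemma}\label{blind}
Let $1\le s\le T$, and let $\bx$ represent a vector $x\in\cL_s$ orthogonal to $\cK_s$. If $\bT$ is a $\cG_s$-measurable orthogonal projector of rank $o(M)$, then $\|\bT\bx\|\to0$ in probability.
\end{lemma}

\begin{proof}
We use induction on $s$. From stage $s-1$ we need only the case $\bT=\bPi_{E_{s-1}}$, which is trivial for $s=1$. Assume $\|x\|\le1$ and $\|\bx\|\le2$, and write $\Nb=\Nb_s$, $\bb=\bb_s$. The idea is to rotate the past within narrow spectral windows of $\Nb$, where the new block can hardly detect the rotation.

\emph{Step 1: windows.} Choose an offset such that the translated dyadic rationals avoid the countably many eigenvalues of $N_s$. For $\eta=2^{-j}$, cut the line at the translated multiples of $\eta$ into windows $I_a$, and put $\bPi_a=1_{I_a}(\Nb)$.

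Since $\eps\le1/2$, the nonzero eigenvalues of $\Nb$ lie in a fixed interval $[c_1,C_1]\subset(0,\infty)$ with probability tending to one. We take $\eta<\min(c_1,1)$. Fix $\vartheta\in(0,1)$, and call a window \emph{large} if it meets $[0,C_1]$ and $\rank\bPi_a\ge\vartheta\eta M$. The other windows have total rank at most $C\vartheta M$ with probability tending to one. For a large window, put
\[
V_a=\mathrm{range}(\bPi_a)\cap(E_{s-1}+\C\bb)^\perp,\qquad r_a=\dim V_a\ge\tfrac12\rank\bPi_a .
\]
Sums over $a$ below run over the large windows. Put $\bx'=\sum_a\bPi_a\bx$.

\emph{Step 2: the exposed part of a window misses $\bx$.} We claim that
\begin{equation}\label{miss}
\Big\|\bx'-\sum_a\bPi_{V_a}\bx\Big\|\longrightarrow0\quad\text{in probability.}
\end{equation}
The space $\cK_s$ is invariant under $N_s$. Hence $1_{I_a}(N_s)x$ is orthogonal to $\cK_{s-1}$ and to $b_s$. Its level-$0$ part lies in $\cL_{s-1}$ and is orthogonal to $\cK_{s-1}$. By (R1), Lemma~\ref{words}, and the induction hypothesis,
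\begin{equation}\label{small}
\|\bPi_{E_{s-1}}\bPi_a\bx\|+|\bb^*\bPi_a\bx|\longrightarrow0 .
\end{equation}
Now $\bPi_a-\bPi_{V_a}$ projects onto $\bPi_a(E_{s-1}+\C\bb)$. To deduce (\ref{miss}), we must check that this spanning family is well conditioned. In this step $c$ may depend on $\vartheta$ and $\eta$.

Condition on $(\bR,\bw^o)$ and the earlier blocks, and fix a unit vector $\mb y$. It can be moved to any other unit vector by a unitary $\mb O$ with $\rank(\mb O-\mb I)\le2$. On the event $\|\Nb\|\le C_1$, such a rotation changes the Gaussian density of $\Ub_s$ by a factor of at most $e^{CM}$. For a uniform unit vector $\mb y'$ and a projector $\bPi$ of rank $q$, the beta distribution gives $\Pr\{\|\bPi\mb y'\|\le2c\}\le2^M(2c)^{2q}$. Averaging over $\mb y'$, we obtain
\[
\Pr\{I_a\text{ is large},\ \|\Nb\|\le C_1,\ \|\bPi_a\mb y\|\le2c\}\le e^{CM}2^M(2c)^{2\vartheta\eta M}\le e^{-M}
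\]
for small $c$. The unit sphere of $E_{s-1}$ has a $c$-net of size $e^{o(M)}$. Thus, with probability tending to one, $\|\bPi_a\mb y\|\ge c\|\mb y\|$ for all $\mb y\in E_{s-1}$ and all large windows.

The window containing $0$ has $\bPi_a\bb=\mb 0$ with probability tending to one. For any other large window, write $\bb=\Nb\bw_\gamma+\sigma_\gamma\Ub_s^*\bar{\mb v}/M$. Given everything but the noise $\bar{\mb v}$ of block $s$, the vector $\bPi_a\bb$ is Gaussian with covariance at least $c\bPi_a/M$. Its distance from the $o(M)$-dimensional space $\bPi_aE_{s-1}$ is therefore at least $c$, with probability tending to one.

Consequently, every unit vector of $\bPi_a(E_{s-1}+\C\bb)$ can be written as $\bPi_a(\mb y+\beta\bb)$, with $\mb y\in E_{s-1}$ and with $\|\mb y\|+|\beta|$ bounded in probability. Now (\ref{small}) implies (\ref{miss}).

\emph{Step 3: integration by parts.} Choose a word $p$ with $\|x-p\|\le\alpha$. Let $\ph$ be its value on the barred data, with every eigenvalue of $\Nb$ rounded to the left end of its window. Then
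\begin{equation}\label{approx}
\|\ph-\bx\|_{L^2}\le\alpha+C_p\eta+o(1),
\end{equation}
and we will have $\alpha+C_p\eta\le1$. A unitary $\mb O$ acting only on $V_a$ fixes $\bb$ and commutes with the rounded matrix. If it acts on $\Theta_{s-1}$ while block $s$ is held fixed, it therefore sends $\ph$ to $\mb O\ph$.

Conditioning on block $s$ multiplies the posterior density of $\Theta_{s-1}$ by an invariant factor and by
\[
\exp\big\{-M\Tr(\Nb\boldsymbol\Phi)+2M\re(\bb^*\bw_\gamma)/\sigma_\gamma^2\big\},\qquad
\boldsymbol\Phi=\bR_\gamma^{-1}+\bw_\gamma\bw_\gamma^*/\sigma_\gamma^2 .
\]
The second term in the exponent is invariant under these $\mb O$. Along a generator $\mb A$ supported on $V_a$, the log posterior density given $\cG_s$ thus has derivative $\Tr(\mb A\bDel)$, where
\[
\bDel=\bDel_{s-1}+M[\Nb,\boldsymbol\Phi]
\]
and $[\cdot,\cdot]$ is the commutator.

Invariance of the Haar measure on the unitary group of $V_a$ gives
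\[
E[\partial_{\mb A}F+F\Tr(\mb A\bDel)\,|\,\cG_s]=0
\]
for polynomials $F$ in $\ph,\ph^*$. This identity extends complex-linearly in $\mb A$, with $\partial_{\mb A}\ph=\mb A\ph$ and $\partial_{\mb A}\ph^*=-\ph^*\mb A$. Take an orthonormal basis $(\mb o_i)$ of $V_a$, put $\mb A=\mb o_i\mb o_j^*$ and $F=(\mb o_i^*\ph)(\ph^*\bT\mb o_j)$, and sum over $i,j$. With $\bz_a=\bPi_{V_a}\ph$, the result is
\begin{equation}\label{ibp}
E\big[r_a\,\ph^*\bT\bz_a-\|\bz_a\|^2\Tr(\bT\bPi_{V_a})+\ph^*\bT\bPi_{V_a}\bDel\bz_a\,\big|\,\cG_s\big]=0 .
\end{equation}

\emph{Step 4: estimates.} Divide (\ref{ibp}) by $r_a$, sum over $a$, and put $\bz=\sum_a\bz_a$. The middle term contributes $o(1)$, because $\rank\bT=o(M)$. By (\ref{flat}), so does $\bDel_{s-1}$.

After compression to window $a$ and division by $r_a$, the term coming from the rank-one part of $\boldsymbol\Phi$ has norm at most $C\eta M\|\bPi_a\bw_\gamma\|^2/r_a$. Since $\bw^o$ is uniform given $(\bR,\Ub_s)$, this is at most $C\eta+o(1)$ in every $L^p$.

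The remaining term involves
\[
\bB_\eta=\eta^{-1}\sum_a\bPi_a[\Nb,\bR_\gamma^{-1}]\bPi_a,\qquad\|\bB_\eta\|\le C,
\]
and contributes at most $(C/\vartheta)\|\bB_\eta\bz\|_{L^2}$. By (\ref{miss}) and (\ref{approx}), $\|\bz-\bx'\|_{L^2}\le\alpha+C_p\eta+o(1)$. Replacing $\ph$ by $\bx$ and $\bz$ by $\bx'$, and enlarging $C_p$, we obtain
\begin{equation}\label{final}
E\|\bT\bx\|^2\le C\|\bx-\bx'\|_{L^2}+\frac C\vartheta\big(\alpha+C_p\eta+\|\bB_\eta\bx\|_{L^2}\big)+o(1).
\end{equation}

It remains to choose the width $\eta$. Work in an eigenbasis of $\Nb$, with eigenvalues $n_i$. Entry $(i,l)$ of $\bB_\eta$ vanishes if $|n_i-n_l|>\eta$, and otherwise has modulus at most $\eta^{-1}|n_i-n_l|\,|(\bR_\gamma^{-1})_{il}|$. Summing a geometric series gives
\[
\sum_j\|\bB_{2^{-j}}\|_F^2\le\tfrac43\|\bR_\gamma^{-1}\|_F^2\le CM .
\]
Hence, for each $M$, some $j\in[j_0,2j_0]$ has $E\|\bB_{2^{-j}}\|_F^2\le CM/j_0$. Only finitely many $j$ are involved, so the $o(1)$ terms above are uniform in this choice.

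Now choose $\vartheta$ small, then $\alpha$ and $p$, and then $j_0$ large. By (R2), the first choice makes $\|\bx-\bx'\|_{L^2}$ small, and the last makes $\|\bB_\eta\bx\|_{L^2}/\vartheta$ small. The limit superior of the right side of (\ref{final}) can thus be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propA}]
Let $y$ be the point of $\cK_T$ closest to $w$ in the weighted norm. Then $x=\phi(R)(w-y)$ lies in $\cL_T$ and is orthogonal to $\cK_T$. Moreover,
\[
\langle x,w\rangle=\langle x,\phi(R)^{-1}x\rangle=\zK(\eps,T).
\]
Let $\bT$ project onto the span of $\bw_n$. By Lemma~\ref{blind}, $\tilde\bx=(\mb I-\bT)\bx$ also represents $x$, and it is orthogonal to $\bw_n$. The Cauchy--Schwarz inequality gives
\[
|\tilde\bx^*\bw^o|^2\le\|\tilde\bx\|^2_{\phi(\bR)^{-1}}\,\|\bw^o-\bw_n\|^2_{\phi(\bR)} .
\]
The left side tends to $\zK^2$ in probability, and the first factor on the right tends to $\zK$.
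\end{proof}

\section{Reduction of the Krylov Space to an NLMS Bank}\label{degree}
This section proves Proposition~\ref{propB}. All vectors now lie in the limiting spaces.

\subsection{The Gain from One More Block}
Let $x$ be the residual of the weighted projection of $w$ onto $\cD_T$. Every $y\in\cD_{T+1}$ equals $v+R^{1/2}Y_{T+1}z$ with $v\in\cD_T$ and $z\in\cH_T$. By (\ref{onestep}),
\[
|\langle x,y\rangle_\phi|\le C\eps\|x\|_\phi\|z\|,\qquad\|y\|_\phi\ge c\sqrt\eps\,\|z\| .
\]
Projecting onto $\cD_{T+1}$ therefore removes at most a fraction $C^2\eps/c^2$ of $\|x\|_\phi^2$. For $\phi=1$ we can take $C=\sqrt{\lambda_+}$ and $c=1$. This proves (a).

\subsection{Repeated Multiplications Within a Block}
For (b), we may assume $\sqrt\eps\le c\eta$ with $c$ small, since otherwise the bound is trivial. Put $\cA_s=R^{1/2}\cK_s+\C g$, a closed subspace.

With $X=R^{1/2}(\ell+\sqrt\eps)$, we have $N_s=XX^*$ and $b_s=\sqrt\eps Xg$. Also $X^*x=\sqrt\eps R^{1/2}x$ at level $0$, and
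\[
X^*X=I+\sqrt\eps\,\Gamma,\qquad\Gamma=R\ell+\ell^*R+\sqrt\eps R .
\]
A dense set of vectors in $\cA_s$ therefore has the form
\begin{equation}\label{form}
y=v+\sqrt\eps R\psi+\lambda\otimes\psi,\qquad\psi=\sum_j\Gamma^jz_j,
\end{equation}
where the sum is finite and $v,z_j\in\cA_{s-1}$.

\begin{lemma}\label{sub}
Whatever the degree of the sum, the level-$0$ part of $\psi$ satisfies $\dist(\psi_0,\cA_{s-1})\le C\sqrt\eps\,\|\psi\|$.
\end{lemma}
\begin{proof}
We use a subordination argument, in the manner of \cite{Biane}. The compression of $\Gamma$ to the positive levels is $\Gamma'\otimes I$, where $\Gamma'$ is the same operator built over $L^2(\nu)$ in place of $\cH_{s-1}$. For $\im\xi>0$, the Schur complement formula shows that the level-$0$ block of $(\Gamma-\xi)^{-1}$ is $(\sqrt\eps R-\omega)^{-1}$, with the scalar
\[
\omega=\xi+\langle\lambda,(\Gamma'-\xi)^{-1}\lambda\rangle=\xi+\int\frac{\lambda^2\,d\nu}{\sqrt\eps\lambda-\omega}.
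\]
The second equality is the same formula applied to $\Gamma'$. Taking imaginary parts gives $\int\lambda^2|\sqrt\eps\lambda-\omega|^{-2}d\nu\le1$. Since $\int\lambda^2d\nu\ge1$, it follows that $|\omega|\ge1-\sqrt\eps\lambda_+\ge1/2$. Hence
\[
\im(\sqrt\eps R-\omega)^{-1}=\frac{\im\omega}{|\omega|^2}\big(I+O(\sqrt\eps)\big),
\]
uniformly in $\xi$.

Since $Re=0$, the function $-1/\omega$ is the Stieltjes transform of the spectral probability measure $\rho$ of $\Gamma$ at $e$. By Stieltjes inversion, the level-$0$ block of the spectral measure of $\Gamma$ is $K(a)\rho(da)$, where $\|K(a)-I\|\le C\sqrt\eps$.

Put $z(a)=\sum_ja^jz_j\in\cA_{s-1}$. Then
\[
\|\psi\|^2=\int\langle z,Kz\rangle d\rho\ge\frac12\int\|z\|^2d\rho,\qquad\psi_0=\int Kz\,d\rho .
\]
The vector $\int z\,d\rho\in\cA_{s-1}$ is therefore within $C\sqrt\eps\|\psi\|$ of $\psi_0$.
\end{proof}

\subsection{Absorbing the Error by Lengthening the Blocks}
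There are about $t/\eps$ blocks, so the errors in Lemma~\ref{sub} cannot simply be added. We offset them by the slightly smaller gradient noise of longer blocks.

Put $\theta=1-\eta$. Let $\cD'_s$ be the space $\cD_s$ for the block size $\eps/\theta$, and let $\cA'_s=R^{1/2}\cD'_s+\C g$. By (\ref{onestep}),
\[
\cA'_s=\big\{v'+\sqrt\eps Rz'+\sqrt\theta\,\lambda\otimes z':\ v',z'\in\cA'_{s-1}\big\}.
\]
Define $J_0=I$. Let $J_s$ act on $\cH_s$ as $J_{s-1}$ at level $0$, as $\sqrt\theta\,I\otimes J_{s-1}$ at level $1$, and as zero at higher levels. Each $J_s$ is a self-adjoint contraction that commutes with $R$ and fixes $w$ and $e$. We show by induction that
\begin{equation}\label{damp}
\dist(J_sy,\cA'_s)\le\delta_s\|y\|\quad(y\in\cA_s),\qquad\delta_s^2=\frac{C_2\eps}{\eta^2}\Big(1+\frac{C\eps}{\eta}\Big)^s,
\end{equation}
for a large constant $C_2$. The case $s=0$ is trivial.

Take $y$ as in (\ref{form}). Let $p$ be the norm of its level-$0$ part, $q$ the norm of the rest, and $\chi=\int\lambda^2d\nu$. Then
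\[
\sqrt\chi\,\|\psi\|\le(1+C\sqrt\eps)q,\qquad\|v\|\le p+C\sqrt\eps\,q .
\]
Let $z$ be the projection of $\psi_0$ onto $\cA_{s-1}$, so that $\|z\|\le\|\psi\|$. By Lemma~\ref{sub}, the first two levels of $y$ are
\[
y_0=v+\sqrt\eps Rz+O(\eps q),\qquad y_1=\lambda\otimes z+O(\sqrt\eps\,q).
\]
Let $v',z'\in\cA'_{s-1}$ approximate $J_{s-1}v$ and $J_{s-1}z$ as in (\ref{damp}). Put $y'=v'+\sqrt\eps Rz'+\sqrt\theta\lambda\otimes z'$ and $\delta=\delta_{s-1}\ge\sqrt\eps$. Treating the two orthogonal levels separately gives
\[
\|J_sy-y'\|^2\le\delta^2\Big[(p+C\sqrt\eps\,q)^2+\theta\big(1+C\sqrt\eps+C\sqrt\eps/\delta\big)^2q^2\Big].
\]
For $C_2$ large and $c$ small, the second term in the bracket is at most $(1-\eta/2)q^2$. Also
\[
2C\sqrt\eps\,pq\le(2C^2\eps/\eta)p^2+(\eta/2)q^2 .
\]
The bracket is thus at most $(1+2C^2\eps/\eta)(p^2+q^2)$. This proves (\ref{damp}), and $\delta_T\le C\sqrt\eps\,e^{C/\eta}$.

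Finally, let $y\in\cK_T$ attain $\zK(\eps,T)$, so that $\|y\|\le C$. By (\ref{damp}), $R^{1/2}J_Ty$ is within $C\delta_T$ of $R^{1/2}y'+\beta g$ for some $y'\in\cD'_T$ and $\beta\in\C$. Comparing components along $e$ gives $\sigma|\beta|\le C\delta_T$. Hence $\|J_Ty-y'\|\le C\delta_T$, and
\[
\|w-y'\|_\phi\le\|J_T(w-y)\|_\phi+C\delta_T\le\zK(\eps,T)^{1/2}+C\delta_T .
\]
Both $\zeta$ and $\zK$ are at most $\max\phi$, so Proposition~\ref{propB}(b) follows. \qed

\section{Comparison with the NLMS Algorithm}\label{nlms}
\begin{proof}[Proof of Theorem~\ref{single}]
Suppose first that the input is white. Block inversion of (\ref{rec}) shows that the upper left block of $(\bP^{(s+1)})^{-1}$ is $(\bP^{(s)})^{-1}+\eps(\mb Q^{(s)})^{-1}$. Hence
\[
\frac1{\zeta(\eps,s+1)}=\frac1{\zeta(\eps,s)}+\frac{\eps}{\zeta(\eps,s)+\sigma^2}.
\]
In the limit, $\dot\zeta_\star=-\zeta_\star^2/(\zeta_\star+\sigma^2)$ with $\zeta_\star(0)=1$. By (\ref{ode}), the MSD $p$ of the NLMS algorithm obeys $\dot p=-2\mu p+\mu^2(p+\sigma^2)$. The profile $\mu=\zeta_\star/(\zeta_\star+\sigma^2)$ gives $p=\zeta_\star$.

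Conversely, suppose that a continuous profile $\mu$ attains $\zeta_\star(t)$ for some $\nu$. For continuous real functions $f_1,f_2$, add two columns to the NLMS filter:
\[
\mb y_i=\mb y_{i-1}+f_1(i/M)\frac{\bu_i^*d_i}{\|\bu_i\|^2},\qquad
\bz_i=\bz_{i-1}+f_2(i/M)\frac{\bu_i^*\bu_i\mb y_{i-1}}{\|\bu_i\|^2}.
\]
Let $p_0,p_1,p_2$ be the limiting cross-moments, at eigenvalue $\lambda$, of the NLMS weight error with $\bw^o,\mb y,\bz$. They start from $1,0,0$, and (\ref{ode}) gives
\begin{align*}
\dot p_0&=-\mu\lambda p_0,\\
\dot p_1&=-\mu\lambda p_1+f_1\lambda\Big[p_0-\mu\Big(\int\lambda p_0\,d\nu+\sigma^2\Big)\Big],\\
\dot p_2&=-\mu\lambda p_2+f_2\lambda\Big[p_1-\mu\int\lambda p_1\,d\nu\Big].
\end{align*}
By Theorem~\ref{main}(b), adding a multiple of $\mb y_n$ or $\bz_n$ to the estimate cannot lower the limiting MSD. Therefore $\int p_1(t)\,d\nu=\int p_2(t)\,d\nu=0$ for all $f_1,f_2$.

Put $A_\tau=\int_0^\tau\mu$ and $F(a)=\int\lambda e^{-\lambda a}d\nu$. Since $f_1$ is arbitrary, the first condition gives
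\begin{equation}\label{c1}
F(A_t)=\mu(\tau)\big(F(A_\tau)+\sigma^2\big)F(A_t-A_\tau),\qquad0\le\tau\le t .
\end{equation}
Thus $\mu>0$. Taking $\tau=t$ and using $F(0)=1$ shows that $\mu(t)<1$.

Since $f_2$ is arbitrary, its coefficient in the second condition vanishes at every $\tau$. At $\tau=t$ this reads $(1-\mu(t))\int\lambda p_1(t)\,d\nu=0$. Hence $\int\lambda p_1(t)\,d\nu=0$ for all $f_1$, that is,
\begin{equation}\label{c2}
F'(A_t)=\mu(\tau)\big(F(A_\tau)+\sigma^2\big)F'(A_t-A_\tau).
\end{equation}
Dividing (\ref{c2}) by (\ref{c1}) shows that $F'/F$ is constant on $[0,A_t]$. Its derivative at $0$ is the variance of the probability law $\lambda\,\nu(d\lambda)$. So $\nu$ is a point mass.
\end{proof}

\section{Conclusion}\label{con}
We have determined the optimal learning curve of long adaptive filters with independent colored Gaussian regressors and unknown input eigenvectors. The curve is the limit of (\ref{rec}) and (\ref{zeta}). Equivalently, it is the value of the control problem (\ref{ode}), optimized over all bank sizes, gains, and output combinations. Coupled NLMS recursions approach it with $O(M\log M)$ bits, and no filter with $M^2/(\ln M)^{64}$ bits improves on it.

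The lower bound requires positive noise and a time-invariant system, and it does not apply to tapped delay lines. The logarithmic exponent and the size $2^T-1$ of the bank have not been optimized. Natural next questions are the optimal tracking error, and the smallest bank that comes within a given distance of $\zeta_\star$.

\section*{Appendix A: Proof of Lemma~\ref{message}}
We remove the noise in $r$ steps, and after each step announce the leading singular vectors of the new part of the gradient. An announcement creates a gradient of its own, but the announcements halve in length, so the process ends. The bound (\ref{fisher}) below adapts the Fisher information bound for quantized samples in \cite{BHO}.

Put $\bX_r=\bX$ and $\bX_{j-1}=\bX_j+\bXi_j$. Let $\mathsf m_0=Z$, which is a function of $\bX_0$, and set $f_0=1$, $\bD_0=\mb 0$. For $j=1,\dots,r$, write $\mathsf m_{<j}=(\mathsf m_0,\dots,\mathsf m_{j-1})$. Let $f_j(\mb Y)$ be the probability of the observed value of $\mathsf m_{<j}$ given $\bX_j=\mb Y$. It is a Gaussian convolution of a nonnegative function, so it is smooth and positive. Define
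\begin{align*}
\bD_j&=\nabla\ln f_j(\bX_j)=E[\bXi_j\,|\,\bX_j,\mathsf m_{<j}],\\
\mb E_j&=\bD_j-E[\bD_{j-1}\,|\,\bX_j,\mathsf m_{<j}].
\end{align*}
By the Markov property, these are functions of $(\bX_j,\mathsf m_{<j})$ that do not otherwise depend on $\bX$.

Let $\mathsf m_j$ list the $2^{r-j}-1$ leading left singular vectors of $\mb E_j$, or all of them if there are fewer. Round each to a fixed $1/M$-net of the unit sphere, which has at most $(3M)^{2m_0}$ points. Let $\Omega_j$ be the span of the rounded vectors. Then
\begin{equation}\label{svd}
\|\bPi_{\Omega_j^\perp}\mb E_j\|\le\big(2^{-(r-j)/2}+1/M\big)\|\mb E_j\|_F\le2\cdot2^{-(r-j)/2}\|\mb E_j\|_F .
\end{equation}
The message $\mathsf m_r$ is empty. Set $\mathsf m=\mathsf m_{<r}$ and $\Omega=\sum_j\Omega_j$. Then $\dim\Omega\le2^r$ and $\bD=\bD_r$.

We now bound $\mb E_j$. Jensen's inequality, applied to the convolution defining $f_{j-1}$, gives
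\[
f_{j-1}(\mb Y-\mb A)\ge f_{j-1}(\mb Y)\exp\big\{-2\re\langle\nabla\ln f_{j-1}(\mb Y),\mb A\rangle-\|\mb A\|_F^2\big\}
\]
for every matrix $\mb A$. This also holds for $f_0=1$. Given $(\bX_j,\mathsf m_{<j-1})$, the matrix $\bX_{j-1}$ has density proportional to $e^{-\|\mb Y-\bX_j\|_F^2}f_{j-1}(\mb Y)$. The translate of this density by $\mb A$ also integrates to one. Hence
\[
E\big[\exp\{2\re\langle\bXi_j-\bD_{j-1},\mb A\rangle\}\,\big|\,\bX_j,\mathsf m_{<j-1}\big]\le e^{2\|\mb A\|_F^2}.
\]
Restrict this expectation to one value of $\mathsf m_{j-1}$, of conditional probability $\pi$. Applying Jensen's inequality and choosing $\mb A=\mb E_j/2$ yields
\begin{equation}\label{fisher}
\|\mb E_j\|_F^2\le2\ln(1/\pi).
\end{equation}

If $\mathsf m_{j-1}$ has $N$ possible values, then $\Pr\{\ln(1/\pi)>\ln N+y\}\le e^{-y}$. Here $\ln N\le C2^{r-j}m_0\ln M$; for $j=1$ this follows from $S\le m_02^r$. By (\ref{svd}) and (\ref{fisher}), the $L^4$ norm of $\|\bPi_{\Omega_j^\perp}\mb E_j\|$ is at most $C\sqrt{m_0\ln M}$.

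Finally, let $\bPi_j$ project onto $(\Omega_1+\dots+\Omega_j)^\perp$. Since $\bPi_{j-1}$ is determined by $\mathsf m_{<j}$,
\[
\|\bPi_j\bD_j\|\le E\big[\|\bPi_{j-1}\bD_{j-1}\|\,\big|\,\bX_j,\mathsf m_{<j}\big]+\|\bPi_{\Omega_j^\perp}\mb E_j\| .
\]
Taking $L^4$ norms and summing over $j$ bounds the $L^4$ norm of $\|\bPi_{\Omega^\perp}\bD\|$ by $Cr\sqrt{m_0\ln M}$. \qed

\end{document}
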